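# Sparse Conservative Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reductions from reinforcement learning to empirical risk minimization return a mixture of base policies, all of which must be stored. We determine how large this mixture has to be. With $A$ actions and effective horizon $H$, an $\varepsilon$-functional local optimum needs $\Theta(H^2\min\{\sqrt A,H\}/\varepsilon)$ base policies in the worst case, up to a factor $\log(2+H/\sqrt A)$. Earlier guarantees use at least order $\varepsilon^{-2}$. The lower bound covers every rule for combining the base policies, linear or not. The upper bound is attained by a variant of Conservative Policy Iteration that keeps the variance-reduced sample complexity $\tilde O(\varepsilon^{-3})$. For matching the value of a given mixture, the same rate holds without the logarithm.

## 1 Introduction

When a Markov Decision Process (MDP) has too many states to enumerate, a learner can search a class $\Pi$ of policies through an oracle for empirical risk minimization (ERM). Conservative Policy Iteration (CPI; Kakade and Langford, 2002) does so by repeatedly mixing a little of the oracle's answer into its current policy. It stops at an *$\varepsilon$-functional local optimum*, a policy $\bar\pi$ with
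$$\mathrm{gap}(\bar\pi)\triangleq\sup_{\pi'\in\Pi}\langle\nabla V^{\bar\pi},\pi'-\bar\pi\rangle\le\varepsilon .$$
Agarwal, Bullins and Singh (2023) lowered the sample complexity of this task from $\varepsilon^{-4}$ to $\varepsilon^{-3}$. They stress that the guarantee ignores how $\Pi$ is parameterized, so that it applies to neural networks and decision trees alike.

Such classes are not convex, so the output is an ensemble. CPI stores $O(\varepsilon^{-2})$ networks or trees, and its variance-reduced version stores $\tilde O(\varepsilon^{-3})$. We ask how much of this cost belongs to the solution concept itself: **how many base policies does a functional local optimum need?**

The answer is governed by
$$B\triangleq H^2\min\{\sqrt A,H\},\qquad H=\frac1{1-\gamma}.$$
Order $B/\varepsilon$ policies are necessary (Theorem 2). Up to a factor $\log(2+H/\sqrt A)$, they also suffice (Theorem 1). Neither bound involves $|\Pi|$ or the number of states, and we assume neither coverage nor completeness.

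| | Policies stored | ERM calls | Episodes |
|---|---|---|---|
| CPI | $H^4/\varepsilon^2$ | $H^4/\varepsilon^2$ | $\mathrm{poly}(A,H)/\varepsilon^4$ |
| Variance-reduced CPI | $A^3H^6/\varepsilon^3$ | $A^3H^6/\varepsilon^3$ | $A^3H^6/\varepsilon^3$ |
| Theorem 1 | $B/\varepsilon$ | $H^4/\varepsilon^2$ | $AH^6/\varepsilon^3$ |
| Lower bound (Theorem 2) | $B/\varepsilon$ | | |

*Table 1: The cost of an $\varepsilon$-functional local optimum, omitting logarithms, including $\log|\Pi|$. Discarding the policies of negligible weight in variance-reduced CPI still leaves order $\varepsilon^{-2}$ of them.*

**Contrasting sparsity for values and for local optima.** Two standard arguments fall short of these rates.

1. Subsampling a large mixture preserves its value much better than its gap.

   **Example 1.** Let $\Pi$ consist of the two constant policies on two actions, and pay reward $1$ if the first two actions differ. A mixture with weights $(p,1-p)$ has value $2\gamma p(1-p)$. Averaging $k$ independent draws from the optimum $p=1/2$ loses order $1/k$ in value, but typically creates a gap of order $1/\sqrt k$.

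   Subsampling thus leads back to $k\approx\varepsilon^{-2}$. We instead prune during the optimization.

2. Smoothness overstates the cost of pruning. The curvature of $V$ toward a single base policy can be of order $H^3$. Averaged over the members of a mixture, we show that it is always $O(\sqrt A H^2)$.

**Global optimality.** The same curvature bound lets us compress any mixture to $O(B/\varepsilon)$ members at an expected loss of $\varepsilon$ in value, without looking at the MDP (Theorem 3). This is optimal up to a constant, and it applies to the outputs of all the global guarantees of Agarwal et al.

## 2 Related work

CPI is a Frank–Wolfe method in policy space (Scherrer and Geist, 2014; Brukhim et al., 2022). Closest to our question, Sherman et al. (2025) identify the growing number of stored policies as a practical obstacle for CPI. Their constant-memory alternatives require $\Pi$ to be convex. We know of no earlier characterization for general classes.

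For smooth convex minimization, $\Theta(1/\varepsilon)$ atoms are necessary and sufficient (Clarkson, 2010; Jaggi, 2013). For the non-convex Frank–Wolfe gap, the standard guarantee uses $O(\varepsilon^{-2})$ atoms (Lacoste-Julien, 2016). Maurey's sampling argument, combined with smoothness, preserves the value of a mixture with $O(H^3/\varepsilon)$ policies.

The two regimes of $B$ parallel classical comparisons of sampling with and without replacement (Stam, 1978; Diaconis and Freedman, 1980). An MDP, however, observes each sampled policy at an adaptively chosen state. The de Finetti bounds of Brandão and Harrow (2013) allow adaptivity, but decay only as the inverse square root of the population size.

We borrow several tools. Our pruning step is the model of genetic drift due to Moran (1958), and our logarithm is the one in Ewens's (1972) count of surviving alleles. Theorem 3 uses the operator of Goodman and Sharma (1991) and a telescoping identity known in one variable from Parvanov and Popov (1994). Our gradient estimator combines the restarts of Fang et al. (2018) with the Hessian corrections of Shen et al. (2019) and Agarwal et al. The lower bound uses collision tests for uniformity (Goldreich and Ron, 2000), a Schur-convexity argument of Rinott (1973), and Assouad's method.

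## 3 Problem setting

### 3.1 Basic definitions

Let $\Delta_A$ be the simplex over $A\ge2$ actions. A policy assigns $\pi(s)\in\Delta_A$ to each state of a finite set $\mathcal S$. We write $\|x\|_{\infty,1}=\max_s\sum_a|x(a|s)|$. A *mixture of $k$ policies* is a state-wise convex combination of $k$ members of $\Pi$, and $\mathrm{CH}(\Pi)$ is the set of all finite mixtures.

**Definition 1.** A policy $\bar\pi$ is a *$k$-aggregate* of $\Pi$ if there are $\pi_1,\dots,\pi_k\in\Pi$ and $F:(\Delta_A)^k\to\Delta_A$ such that $\bar\pi(s)=F(\pi_1(s),\dots,\pi_k(s))$ for all $s$.

The function $F$ is arbitrary and may depend on the MDP. Mixtures, weighted votes and the policy trees of Brukhim et al. (2022) are all aggregates.

### 3.2 Interaction model

The MDP has transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in[1/2,1)$. Episodes start from a distribution $\mu$. We write $V^\pi=\mathbb E\sum_t\gamma^tr(s_t,a_t)$ for the value from $\mu$, and $Q^\pi$ for the action values. Derivatives are taken in the entries $\pi(a|s)$, and $\nabla^2V^\pi[x]$ abbreviates $\nabla^2V^\pi[x,x]$.

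### 3.3 Computational model

A dataset $D$ is a list of pairs $(s,l)\in\mathcal S\times\mathbb R^A$. It defines $D(\pi)=\sum_{(s,l)\in D}l^\top\pi(s)$. We use the same oracle as Agarwal et al.

**Definition 2 (ERM oracle).** Given $D$, the oracle returns $\pi'\in\Pi$ with $D(\pi')\ge\sup_{\pi\in\Pi}D(\pi)-\varepsilon_{\rm ERM}\sum_{(s,l)\in D}\|l\|_\infty$.

Throughout, $O(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithms of $A$, $H$, $1/\varepsilon$ and $1/\delta$.

## 4 Main results

**Theorem 1 (Sparse local optimality).** Let $\varepsilon,\delta\in(0,1)$ and $k_\varepsilon=\frac B\varepsilon\log(2+H/\sqrt A)$. For every MDP and class $\Pi$, some mixture of $O(k_\varepsilon)$ policies has gap at most $\varepsilon$.

For finite $\Pi$, there is an algorithm that finds such a mixture with probability $1-\delta$ and never stores more than $O(k_\varepsilon)$ policies. It makes $O(H^4\varepsilon^{-2}\log(2/\delta))$ ERM calls and samples $\tilde O(AH^6\varepsilon^{-3}\log(2|\Pi|))$ episodes of expected length $O(H)$.

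Non-linear aggregation cannot improve on this by more than the logarithm.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. For all $A\ge2$, $\gamma\in[1/2,1)$ and integers $k\ge B$, there are an MDP and a finite class $\Pi$ of deterministic policies such that every $k$-aggregate $\bar\pi$ satisfies
$$\mathrm{gap}(\bar\pi)\ge\frac{cB}k\qquad\text{and}\qquad V^{\bar\pi}\le\max_{\pi\in\mathrm{CH}(\Pi)}V^\pi-\frac{cB}k .$$

Taking $k=\lceil cB/\varepsilon\rceil-1$ answers our question.

**Corollary 1.** Let $k^*$ be the least $k$ such that every instance with parameters $A,\gamma$ has a $k$-aggregate of gap at most $\varepsilon$. For all $\varepsilon$ below an absolute constant,
$$\frac{cB}\varepsilon\le k^*\le O\Big(\frac B\varepsilon\log\big(2+H/\sqrt A\big)\Big).$$
The same holds with mixtures in place of aggregates. When $A\ge H^2$, both are $\Theta(H^3/\varepsilon)$.

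**Global optimality results.** When only the value matters, the logarithm disappears.

**Theorem 3 (Compression).** Let $\pi=\sum_iw_i\pi_i\in\mathrm{CH}(\Pi)$. Draw $u_1,\dots,u_k$ independently from the $\pi_i$ with probabilities $w_i$. Independently draw $\alpha$ uniformly from $\Delta_k$, and set $\pi^{(k)}=\sum_j\alpha_ju_j$. Then in every MDP,
$$\big|\mathbb EV^{\pi^{(k)}}-V^\pi\big|\le 2B/k .$$

By Theorem 2, this is tight up to a constant. It turns any guarantee $V^*-V^\pi\le\varepsilon'$ into an expected suboptimality of $\varepsilon'+\varepsilon$ with $\lceil2B/\varepsilon\rceil$ policies, whatever the distribution mismatch coefficients are.

## 5 Algorithms

### 5.1 Sparse Conservative Policy Iteration

The algorithm keeps $N$ *slots*, each pointing to a base policy. The current policy $\pi$ is always the average of the slots. Each oracle answer counts as a new *type*, and a type is deleted once no slot points to it. Appendix A gives the parameters.

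> **Algorithm 1: Sparse Conservative Policy Iteration**
>
> Point all $N$ slots to one arbitrary policy in $\Pi$. Repeat the following *epoch*, aborting after $T$ rounds in total.
>
> 1. While more than $K$ types are present, perform a *copy*: draw slots $I,J$ independently and uniformly, and overwrite slot $I$ with slot $J$.
> 2. Let $D$ consist of $Eb$ gradient samples at $\pi$, each scaled by $1/(Eb)$.
> 3. Repeat the following *round* $E$ times.
>    - Set $\pi'=\mathrm{ERM}(D)$. If $D(\pi')-D(\pi)\le3\varepsilon/4$, return $\pi$.
>    - Draw a uniform slot, and call its content $\pi^\circ$.
>    - Append to $D$ a batch of $b$ difference samples for $(\pi,\pi',\pi^\circ)$, each scaled by $1/b$.
>    - *Insert* $\pi'$ by overwriting that slot.

**Pruning.** The slots alone limit the ensemble to $N=O(H^3/\varepsilon)$ policies. Copies reduce it further, and use no samples. A copy moves $\pi$ by a vector of mean zero, so its expected cost is of second order. For a mixture $\pi=\sum_iw_i\pi_i$, the relevant quantity is
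$$\mathrm{Tr}\triangleq\sum_iw_i\nabla^2V^\pi[\pi_i-\pi]=\frac12\sum_{i,j}w_iw_j\nabla^2V^\pi[\pi_i-\pi_j].$$

**Lemma 1.** Every mixture in every MDP satisfies $|\mathrm{Tr}|\le\min\{\sqrt AH^2,2H^3\}\le2B$.

We pay for copies with a penalty on diversity. Let type $i$ occupy $n_i$ slots, put $M=\lceil H^3/B\rceil$ and $h=\sum_{j\le M}1/j$, and define
$$\psi(n)=\sum_{j=1}^M\frac{\min\{n,j\}}j,\qquad\Phi=V^\pi-\frac\varepsilon{8Nh}\sum_i\psi(n_i).$$

**Lemma 2.** We have $-\varepsilon/8\le\Phi\le H$. Moreover:

- (a) If more than $K$ types are present, a copy does not decrease $\Phi$ in expectation.
- (b) If $\langle\nabla V^\pi,\pi'-\pi\rangle\ge\varepsilon/2$, inserting $\pi'$ into a uniform slot raises $\Phi$ by at least $\varepsilon/(4N)$ in expectation.
- (c) Step 1 ends after $O(N^2\log N)$ copies in expectation.

### 5.2 Samplers

A *probe* of $\pi$ with deviations $(u_1,\dots,u_j)$ is the following episode. Draw $G_1,\dots,G_{j+1}$ independently with $\Pr(G=g)=(1-\gamma)\gamma^g$ for $g\ge0$. Start from $\mu$. For $i=1,\dots,j$, follow $\pi$ for $G_i$ steps and then take one action from $u_i$. Finally follow $\pi$ for $G_{j+1}$ steps, and let $Y$ be the reward of the last action taken.

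In both samplers, one deviation is the uniform policy $\mathrm{Unif}$, and $(s,a)$ denotes the state and action at that deviation.

- A **gradient sample** probes $\pi$ with $(\mathrm{Unif})$ and outputs $(s,AH^2Ye_a)$.
- A **difference sample** draws a uniform $\theta\in[0,1]$ and a uniform sign $\sigma$. It sets $u=\pi'$ if $\sigma=1$, and $u=\pi^\circ$ otherwise. It probes $\pi+\theta(\pi'-\pi^\circ)/N$ with $(u,\mathrm{Unif})$ or $(\mathrm{Unif},u)$, each with probability $1/2$, and outputs $(s,4\gamma AH^3\sigma Ye_a/N)$.

The second sampler modifies the H-sampler of Agarwal et al. One direction of the Hessian is known in advance, so we sample from it directly and save a factor $A$ in variance.

**Lemma 3.** With probability at least $1-\delta/2$, at every ERM call and for all $y\in\mathrm{CH}(\Pi)$, we have $|D(y)-\langle\nabla V^\pi,y\rangle|\le\varepsilon/16$. In addition, $\sum_{(s,l)\in D}\|l\|_\infty\le9AH^2$ always holds.

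## 6 Overview of Analysis

The Hessian sums the effects of deviating from $\pi$ at two different times. In $\mathrm{Tr}$, both deviations use the same random member of the mixture. After averaging over that member, the sum becomes a martingale whose increments are posterior means given one action. It therefore grows linearly in the episode length, although it has quadratically many terms. This gives Lemma 1, and Theorem 3 follows by merging members one at a time.

A copy costs $O(B/N^2)$ in value. It also lowers $\sum_i\psi(n_i)$ by about $1/N$ for each rare type. Once there are order $hB/\varepsilon$ types, the second effect outweighs the first. Insertions then drive the bounded potential upward until the algorithm stops.

For the lower bound, we build an MDP that tests whether the agent's first $\lceil H\rceil$ actions follow a hidden distribution. Each base policy reveals one sample from that distribution, so a $k$-aggregate is an estimator based on $k$ samples. We design the test so that moving toward the hidden distribution always helps, which excludes local optima far from it.

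## 7 Conclusion

A functional local optimum needs about $H^2\min\{\sqrt A,H\}/\varepsilon$ base policies, and this size is compatible with variance reduction. Our lower bound concerns stationary policies, and our memory bound counts policies rather than training examples. We have not determined whether the factor $\log(2+H/\sqrt A)$ is necessary.

## Appendix A: Detailed statement of Theorem 1

With $M$ and $h$ as in Section 5.1, set
$$N=\Big\lceil\frac{16H^3}\varepsilon\Big\rceil,\quad K=\Big\lceil\frac{(24h+17)B}\varepsilon\Big\rceil,\quad E=\Big\lceil\frac NH\Big\rceil,\quad\varepsilon_{\rm ERM}=\frac\varepsilon{72AH^2},$$
$$T_0=\Big\lceil\frac{10NH}\varepsilon\Big\rceil,\quad T=T_0\Big\lceil\log_2\frac2\delta\Big\rceil,\quad b=\Big\lceil\frac{1100AH^2}\varepsilon\log\frac{4T|\Pi|}\delta\Big\rceil .$$

**Theorem 4 (Theorem 1 detailed).** For every $\Pi$, some mixture of at most $K$ policies has gap at most $\varepsilon$. For finite $\Pi$, Algorithm 1 returns a policy of gap at most $\varepsilon$ with probability at least $1-\delta$. It stores at most $K+E+1$ policies, makes at most $T$ ERM calls, and samples at most $3Tb$ episodes of expected length at most $3H$.

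Theorem 1 follows because $M=\lceil H/\sqrt A\rceil$, $h\le1+\log M$ and $E\le18B/\varepsilon$.

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 4

The potential is bounded. By Lemma 2(a), Lemma 2(c) and optional stopping, a full execution of Step 1 does not decrease $\Phi$ in expectation.

*Existence.* Suppose every mixture of at most $K$ policies has gap above $\varepsilon$. Then we can alternate forever between Step 1 and the insertion of some $\pi'$ with $\langle\nabla V^\pi,\pi'-\pi\rangle>\varepsilon$. By Lemma 2(b), $\mathbb E\Phi$ grows without bound, a contradiction.

*Correctness.* Consider the event of Lemma 3. The oracle's error is at most $9AH^2\varepsilon_{\rm ERM}=\varepsilon/8$. If the algorithm returns $\pi$, then
$$\mathrm{gap}(\pi)\le\frac{3\varepsilon}4+\frac\varepsilon8+2\cdot\frac\varepsilon{16}=\varepsilon .$$
In any round in which it does not return, $\langle\nabla V^\pi,\pi'-\pi\rangle\ge3\varepsilon/4-\varepsilon/8\ge\varepsilon/2$.

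*Termination.* Here we do not condition on that event. Call a round *productive* if the algorithm does not return in it and $\langle\nabla V^\pi,\pi'-\pi\rangle\ge\varepsilon/2$. This property is determined before the slot is drawn.

Condition on the history at the start of any round. Let $L$ count the consecutive productive rounds from that point, capped at $T_0$. Summing the expected increments of $\Phi$ gives
$$\frac\varepsilon{4N}\mathbb EL\le H+\frac\varepsilon8\le\frac{5H}4,$$
so $\Pr(L=T_0)\le1/2$. Hence all $T$ rounds are productive with probability at most $\delta/2$. On the event of Lemma 3, that is the only way to abort. A union bound gives success probability $1-\delta$.

*Resources.* After pruning there are at most $K$ types, and an epoch adds at most $E$. The number of episodes is at most $\lceil T/E\rceil Eb+Tb\le3Tb$. A probe has expected length at most $3(H-1)+2$. ∎

### B.2 Proof of Lemma 2

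We have $\psi(0)=0$ and $\psi(n+1)-\psi(n)=\sum_{n<j\le M}1/j\in[0,h]$. Thus $\Psi\triangleq\sum_i\psi(n_i)$ lies in $[0,Nh]$, which bounds $\Phi$. The second difference of $\psi$ at $n\ge1$ is $-1/n$ if $n\le M$, and zero otherwise.

(a) A copy changes $n_i$ by $+1$ or by $-1$, each with probability $n_i(N-n_i)/N^2$. If $k'$ types have $1\le n_i\le M$, then
$$\mathbb E\,\Delta\Psi=-\sum_{i:\,1\le n_i\le M}\frac{N-n_i}{N^2}\le-\frac{k'-1}N .$$
At most $N/M\le17B/\varepsilon$ types have $n_i>M$, so $k'-1\ge24hB/\varepsilon$. The penalty therefore falls by at least $3B/N^2$ in expectation.

Writing $\pi_I,\pi_J$ for the contents of the two slots, the policy moves by $x=(\pi_J-\pi_I)/N$. Here $\mathbb Ex=0$ and $\frac12\mathbb E\nabla^2V^\pi[x]=\mathrm{Tr}/N^2$. By Lemma 1 and the Taylor bounds of Lemma 5 (Appendix D),
$$\mathbb E\,\Delta V\ge-\frac{2B}{N^2}-\frac{4H^4}{N^3}\ge-\frac{3B}{N^2}.$$

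(b) The move $x=(\pi'-\pi^\circ)/N$ has mean $(\pi'-\pi)/N$. By Lemma 5,
$$\mathbb E\,\Delta V\ge\frac\varepsilon{2N}-\frac{2H^3}{N^2}\ge\frac{3\varepsilon}{8N}.$$
Since $\Psi$ rises by at most $h$, the penalty rises by at most $\varepsilon/(8N)$.

(c) Each copy multiplies the expectation of $\sum_in_i(N-n_i)$ by $1-2/N^2$. This integer is at most $N^2$, and it vanishes exactly when one type remains. ∎

### B.3 Proof of Theorem 3

Let $v_k=\mathbb EV^{\pi^{(k)}}$, and consider the draw that defines $\pi^{(k+1)}$. Put $W=\alpha_k+\alpha_{k+1}$ and $U=\alpha_k/W$. Then $U$ is uniform on $[0,1]$ and independent of $(\alpha_1,\dots,\alpha_{k-1},W)$. The latter vector has density $kW$ relative to the uniform law on $\Delta_k$.

Let $f(U)$ be the value of $\pi^{(k+1)}$ with all other variables fixed. At $U=0$ or $U=1$, only $k$ policies remain. By the density just noted and exchangeability,
$$\mathbb Ef(0)=\mathbb Ef(1)=\mathbb E\big[k\alpha'_kV^{\pi^{(k)}}\big]=v_k,$$
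where $\alpha'$ denotes the weights of $\pi^{(k)}$. Integration by parts gives
$$\frac{f(0)+f(1)}2-\int_0^1f(U)\,dU=\frac12\int_0^1U(1-U)f''(U)\,dU .$$
Since $f''(U)=W^2\nabla^2V^{\pi^{(k+1)}}[u_k-u_{k+1}]$, we obtain
$$v_k-v_{k+1}=\frac12\mathbb E\Big[\alpha_k\alpha_{k+1}\nabla^2V^{\pi^{(k+1)}}[u_k-u_{k+1}]\Big]=\frac{\mathbb E\,\mathrm{Tr}}{k(k+1)}.$$
Here $\mathrm{Tr}$ refers to the mixture $\sum_{j\le k+1}\alpha_ju_j$, and the last step uses exchangeability of its $k(k+1)$ ordered pairs.

Lemma 1 gives $|v_k-v_{k+1}|\le2B/(k(k+1))$. As $k\to\infty$, $\pi^{(k)}\to\pi$ in probability, so $v_k\to V^\pi$. Summing from $k$ to infinity finishes the proof. ∎

## Appendix C: Lower bound - Proof of Theorem 2

Let $\nu$ be the uniform distribution on $[m]$. We need a test whose rejection probability grows at a controlled rate along every ray from $\nu$.

**Lemma 4.** There is an absolute $c_0>0$ such that, for positive integers with $2\le m\le n^2$, some $\varphi:[m]^n\to[0,1]$ has the following property. The polynomial $\Gamma(\zeta)=\mathbb E_{z\sim(\nu+\zeta)^{\otimes n}}\varphi(z)$ satisfies, whenever $\nu+\zeta\in\Delta_m$,
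$$\langle\nabla\Gamma(\zeta),\zeta\rangle\ge c_0\,\kappa(\zeta),\qquad\kappa(\zeta)\triangleq\min\{n\sqrt m\,\|\zeta\|_2^2,\,1/n\}.$$

Since $\kappa(t\zeta)\ge t^2\kappa(\zeta)$ for $t\in[0,1]$, integrating along the ray also gives $\Gamma(\zeta)-\Gamma(0)\ge c_0\kappa(\zeta)/2$.

### C.1 The construction

Let $n=\lceil H\rceil$, and let $m$ be the largest even integer not exceeding $\min\{A,n^2\}$. Then $\gamma^n\ge1/8$, $n\le2H$ and $Hn\sqrt m\ge B/\sqrt2$. Actions beyond $m$ duplicate action $m$, so we identify the action set with $[m]$.

Put $\tau=\sqrt{m/(16k)}$, which is at most $1/2$ because $k\ge H^2$. For $\sigma\in\{\pm1\}^{m/2}$, define a distribution on $[m]$ by
$$p^\sigma_{2j-1}=\frac{1+\tau\sigma_j}m,\qquad p^\sigma_{2j}=\frac{1-\tau\sigma_j}m .$$

Fix an integer $L>k$. A state is a triple $(\sigma,v,z)$, where $v\in[m]^L$ and $z$ is a word over $[m]$ of length at most $n$.

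- Initially $\sigma$ is uniform, the $v_i$ are independent draws from $p^\sigma$, and $z$ is empty. The pair $(\sigma,v)$ never changes.
- While $|z|<n$, the reward is zero. Action $a$ appends $a$ to $z$ with probability $1/2$, and otherwise appends a draw from $p^{-\sigma}=2\nu-p^\sigma$.
- A state with $|z|=n$ is absorbing and pays $1-\varphi(z)$ per step.

The class is $\Pi=\{\pi_1,\dots,\pi_L\}$, where $\pi_i$ plays $v_i$.

Suppose a policy's action distribution $q$ depends only on $(\sigma,v)$. Given $(\sigma,v)$, the letters of $z$ are independent with law $\nu+\zeta$, where $\zeta=(q-p^\sigma)/2$. The policy's value is therefore
$$\gamma^nH\big(1-\mathbb E\,\Gamma(\zeta)\big).\tag{C.1}$$

**Aggregates misestimate $p^\sigma$.** For a $k$-aggregate $\bar\pi$, $q$ is a function of $k$ fixed coordinates of $v$. Fix $j$ and all signs other than $\sigma_j$. The two possible laws of those coordinates have KL divergence
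$$k\cdot\frac{2\tau}m\log\frac{1+\tau}{1-\tau}\le\frac{8k\tau^2}m=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So the event $\sigma_j(q_{2j-1}-q_{2j})\le0$ has probability at least $1/4$.

The number of indices $j$ at which this event occurs is at most $m/2$ and has mean at least $m/8$. It is thus at least $m/16$ with probability at least $1/8$. Each such $j$ has $|\zeta_{2j-1}-\zeta_{2j}|\ge\tau/m$, and so contributes at least $\tau^2/(2m^2)$ to $\|\zeta\|_2^2$. Hence $\|\zeta\|_2^2\ge1/(512k)$ with probability at least $1/8$. Using $k\ge B$,
$$H\,\mathbb E\kappa(\zeta)\ge\frac18\min\Big\{\frac B{512\sqrt2\,k},\frac12\Big\}\ge\frac B{6000k}.\tag{C.2}$$

**The gap.** Choose an index $i$ that $\bar\pi$ does not use. Moving toward $\pi_i$ moves $\zeta$ in the direction $(e_{v_i}-q)/2$. Given $\sigma$ and the coordinates that $\bar\pi$ uses, this direction has mean $-\zeta$. Differentiating (C.1) and applying Lemma 4 and (C.2),
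$$\langle\nabla V^{\bar\pi},\pi_i-\bar\pi\rangle=\gamma^nH\,\mathbb E\langle\nabla\Gamma(\zeta),\zeta\rangle\ge\frac{c_0B}{48000k}.$$

**The value.** By (C.1), (C.2) and the integrated form of Lemma 4,
$$V^{\bar\pi}\le\gamma^nH(1-\Gamma(0))-\frac{c_0B}{96000k}$$
for every $L$. For the uniform mixture of $\Pi$, $q$ is the empirical distribution of $v$. Its value therefore tends to $\gamma^nH(1-\Gamma(0))$ as $L\to\infty$. Taking $L$ large proves the theorem with $c=c_0/10^5$. ∎

### C.2 Proof of Lemma 4

Let $\beta=1/m$ and $\chi(a,a')=\mathbf 1\{a=a'\}-\beta$. Let $X=\sum_{i<j}\chi(z_i,z_j)$ be the centered collision count. For $G:\mathbb R\to\mathbb R$, define the linear functional
$$\Lambda[G(X)]=\frac d{dt}\Big|_{t=1}\mathbb E_{z\sim(\nu+t\zeta)^{\otimes n}}G(X).$$

**Step 1: $\Lambda[G(X)]\ge0$ for nondecreasing $G$.** Let $N_a$ count the occurrences of $a$ in $n-1$ draws from $\nu+\zeta$. Put $X'=\sum_a\binom{N_a}2-\beta\binom n2$ and $g_a=\mathbb E\,G(X'+N_a)$. The product rule and $\sum_a\zeta_a=0$ give
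$$\Lambda[G(X)]=n\sum_a\zeta_ag_a=\frac nm\sum_{a<a'}(\zeta_a-\zeta_{a'})(g_a-g_{a'}).$$
Suppose $\zeta_a\ge\zeta_{a'}$. Pair each count vector having $N_a>N_{a'}$ with the vector obtained by swapping these two counts. The first is at least as likely as the second, and both have the same $X'$. Hence $g_a\ge g_{a'}$, and every term of the sum is nonnegative.

**Step 2: two moments.** Put $d_j=\sum_a\zeta_a^j$ and $d=d_2\le1$, so that $|d_j|\le d^{j/2}$ for $j\ge2$. Let $y=n^2d$ and $s=n/\sqrt m\ge1$. Since $\mathbb EX=\binom n2d$, we have $\Lambda[X]=n(n-1)d\ge y/2$. We claim that, for an absolute constant $C\ge1$,
$$\Lambda[X^3]\le Cy(s+y)^2.\tag{C.3}$$

Expand $X^3$ as a sum over multigraphs with three edges. A shape with $v$ vertices occurs $O(n^v)$ times. Averaging $\chi(a,\cdot)$ over its second argument gives $\zeta_a$, and $\chi^2=(1-2\beta)\chi+\beta(1-\beta)$. These identities, and direct expansion for the triangle, give the following expectations. Terms that do not depend on $\zeta$ are omitted.

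| Shape | $v$ | Expectation |
|---|---|---|
| triple edge | 2 | $(1-3\beta+3\beta^2)d$ |
| double edge and adjacent edge | 3 | $(1-2\beta)(\beta d+d_3)+\beta(1-\beta)d$ |
| triangle | 3 | $(1-3\beta)(3\beta d+d_3)+3\beta^2d$ |
| double edge and disjoint edge | 4 | $\beta(1-\beta)d+(1-2\beta)d^2$ |
| star | 4 | $\beta d_3+d_4$ |
| three-edge path | 4 | $\beta^2d+2\beta d_3+d_4-\beta d^2$ |
| two-edge path and disjoint edge | 5 | $(\beta d+d_3)d$ |
| three disjoint edges | 6 | $d^3$ |

Applying $\Lambda$ multiplies each homogeneous term by its degree in $\zeta$, which is at most $6$. Therefore
$$\Lambda[X^3]=O\big(n^2d+n^3(\beta d+d^{3/2})+n^4(\beta d+d^2)+n^5(\beta d^2+d^{5/2})+n^6d^3\big).$$
Since $n\beta\le s$ and $n^2\beta=s^2$, this is $y\cdot O(1+s+\sqrt y+s^2+y+sy+y^{3/2}+y^2)$. This proves (C.3).

**Step 3: the test.** Let $G$ be the distribution function with density $G'(x)=\frac1{4s}(1+|x|/s)^{-3/2}$, and take $\varphi=G(X)$. This choice does not depend on $\zeta$.

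For every $\rho>0$ and all $x$, we have $G'(x)\ge G'(\rho)(1-x^2/\rho^2)$. Hence $G(x)-G'(\rho)(x-x^3/(3\rho^2))$ is nondecreasing. Apply Step 1 to this function with $\rho=\sqrt C(s+y)$:
$$\Lambda[G(X)]\ge G'(\rho)\Big(\frac y2-\frac y3\Big)=\Omega\Big(\frac\omega{(1+\omega)^{3/2}}\Big),\qquad\omega\triangleq\frac ys=n\sqrt m\,d\le n^2 .$$
If $\omega\le1$, this is $\Omega(\omega)$. Otherwise it is $\Omega(\omega^{-1/2})=\Omega(1/n)$. ∎

## Appendix D: The functional Hessian of the value function

For $x\in\mathbb R^{\mathcal S\times A}$, put $P_x(s,s')=\sum_ax(a|s)P(s'|s,a)$ and $g_x(s)=Q^\pi(s,\cdot)^\top x(s)$. Let $R=(I-\gamma P_\pi)^{-1}$. Differentiating the Bellman equation gives the policy gradient theorem and the Hessian formula of Agarwal et al. in matrix form:
$$\langle\nabla V^\pi,y\rangle=\mu^\top Rg_y,\qquad\nabla^2V^\pi[x,y]=\gamma\mu^\top R\,(P_xRg_y+P_yRg_x).\tag{D.1}$$
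If $x$ is a difference of two policies, its rows sum to zero. Since $Q^\pi\in[0,H]$, we then have, in the sup norm and its operator norm,
$$\|R\|\le H,\qquad\|P_x\|\le\|x\|_{\infty,1},\qquad\|g_x\|\le\tfrac H2\|x\|_{\infty,1}.\tag{D.2}$$

### D.1 Taylor remainders

**Lemma 5.** Let $\pi$ and $\pi+x$ be policies with $\|x\|_{\infty,1}\le2/N$. The first-order Taylor expansion of $V^{\pi+x}$ at $\pi$ has error at most $2H^3/N^2$. The second-order expansion has error at most $4H^4/N^3$.

*Proof.* Let $R'=(I-\gamma P_{\pi+x})^{-1}$. Subtracting the two Bellman equations gives $V^{\pi+x}-V^\pi=\mu^\top R'g_x$. Substituting $R'=R+\gamma R'P_xR$ once and then twice shows that the two errors are $\gamma\mu^\top R'P_xRg_x$ and $\gamma^2\mu^\top R'P_xRP_xRg_x$. Now apply (D.2) and $\|R'\|\le H$. ∎

### D.2 Proof of Lemma 1

By (D.1) and (D.2), $|\nabla^2V^\pi[\pi_i-\pi_j]|\le4H^3$. Hence $|\mathrm{Tr}|\le2H^3$.

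For the other bound, assume that all $w_i>0$. Along a trajectory of $\pi$, define
$$\xi_t^i=\frac{\pi_i(a_t|s_t)}{\pi(a_t|s_t)}-1,\qquad S_t^i=\sum_{t'<t}\xi_{t'}^i,\qquad Z_\ell=\sum_{t=0}^\ell\sum_iw_iS_t^i\xi_t^i .$$
A change of measure gives
$$V^{\pi+\eta(\pi_i-\pi)}=\sum_{\ell\ge0}\gamma^\ell\,\mathbb E\Big[r(s_\ell,a_\ell)\prod_{t=0}^\ell(1+\eta\xi_t^i)\Big].$$
Since $|\xi_t^i|\le1/w_i$, this power series in $\eta$ converges absolutely near zero. Comparing coefficients of $\eta^2$ and averaging over $i$ yields
$$\mathrm{Tr}=2\sum_{\ell\ge0}\gamma^\ell\,\mathbb E[r(s_\ell,a_\ell)Z_\ell].\tag{D.3}$$

Let $\mathbb E_t$ denote expectation given the trajectory up to and including $s_t$. Then $\mathbb E_t\xi_t^i=0$, so $Z$ and each $S^i$ are martingales of mean zero. Also, because $\pi_i(a|s)^2\le\pi_i(a|s)$,
$$\sum_iw_i\mathbb E_t(\xi_t^i)^2=\sum_{a:\,\pi(a|s_t)>0}\frac{\sum_iw_i\pi_i(a|s_t)^2}{\pi(a|s_t)}-1\le A .$$
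Hence $\mathbb E\sum_iw_i(S_t^i)^2\le At$.

We have $\sum_iw_i\xi_t^i=0$ identically, and so $\sum_iw_iS_t^i=0$. The increment of $Z$ at time $t$ therefore equals
$$\sum_i\tilde w_iS_t^i,\qquad\tilde w_i=\frac{w_i\pi_i(a_t|s_t)}{\pi(a_t|s_t)}.$$
Here $\tilde w$ is a probability vector with $\mathbb E_t\tilde w=w$. By Jensen's inequality, the increment has conditional second moment at most $\sum_iw_i(S_t^i)^2$. Consequently
$$\mathbb EZ_\ell^2\le A\,\ell(\ell+1)/2\le A\ell^2 .$$
Since $\mathbb EZ_\ell=0$, we may replace $r$ by $r-1/2$ in (D.3). This gives $|\mathrm{Tr}|\le\sqrt A\sum_\ell\ell\gamma^\ell\le\sqrt AH^2$. ∎

## Appendix E: Sampling subroutines (Proof of Lemma 3)

Following $\pi$ for a geometric number of steps applies the kernel $R/H$. A probe with deviation $(u)$ thus has $\mathbb EY=H^{-2}\mu^\top Rg_u$. A probe with $(u,u')$ has $\mathbb EY=H^{-3}\mu^\top RP_uRg_{u'}$. Multiplying $Y$ by $A\,y(a|s)$ replaces the uniform deviation by $y$ in these formulas.

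Fix $y\in\Pi$ and let $x=(\pi'-\pi^\circ)/N$. By (D.1), $l^\top y(s)$ has mean $\langle\nabla V^\pi,y\rangle$ for a gradient sample. For a difference sample, its mean is
$$\int_0^1\nabla^2V^{\pi+\theta x}[x,y]\,d\theta=\langle\nabla V^{\pi+x}-\nabla V^\pi,y\rangle .$$
Because $\mathbb E\,y(a|s)^2\le1/A$, the second moments are at most $AH^4$ and $16AH^6/N^2$ respectively.

No copies occur between Step 2 and the end of an epoch. So at each ERM call, $D(y)-\langle\nabla V^\pi,y\rangle$ is a sum of martingale differences, one per sample in $D$. Using $N/H\le E\le2N/H$, each is bounded by $\lambda=8AH^3/(Nb)$. Their conditional variances sum to at most
$$\frac{AH^4}{Eb}+\frac{16EAH^6}{N^2b}\le\frac{33AH^5}{Nb}\triangleq v .$$
Freedman's inequality (1975) states that such a sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2\lambda t/3))$. At $t=\varepsilon/16$, this is at most
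$$2\exp\Big(-\frac{\varepsilon b}{1100AH^2}\Big)\le\frac\delta{2T|\Pi|}.$$
A union bound covers all rounds and all $y\in\Pi$, and linearity extends the bound to $\mathrm{CH}(\Pi)$. Finally, $\sum_{(s,l)\in D}\|l\|_\infty\le AH^2+4EAH^3/N\le9AH^2$. ∎
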